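\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{cite}
\usepackage{amssymb, amsmath, amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{rk}{Remark}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Cov}{Cov}

\title{Hidden Ising Models on Trees Forget Their Boundary:\\ Universal Rates and Applications to Optimal Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the prediction of hidden Ising spins from noisy observations. For the free Ising model on an arbitrary tree, with arbitrary couplings and arbitrary emission channels of Bhattacharyya coefficient at most $\rho<1$, we prove that revealing the hidden spins at distance $n$ changes the Bayes predictor by at most $\rho^n\log\frac{9}{1-\rho}$ in mean square. The bound does not depend on the degrees or on the temperature, and the rate $\rho^n$ is optimal.

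We prove exponential bounds in two further models. One is the flip-symmetric Gibbs measure of the bilayer Hamiltonian of Herrera, Rozikov and Velasco, at every temperature. The other is the Poisson tree with a biased prior. It follows that the posterior of the hidden layer in the first two models is almost surely a pure state. It also follows that local belief propagation is Bayes-optimal in the sparse planted partition model with two communities of unequal size, for all values of the parameters.
\end{abstract}

\section{Introduction}

Gibbs measures on trees are a basic model of hierarchical data, and they describe the local structure of inference problems on sparse graphs (e.g., \cite{EKPS}, \cite{MNS}, \cite{Ro}). On a finite tree, belief propagation (BP) computes the posterior exactly. On an infinite tree the answer may depend on the hidden spins at infinity. For example, the free Ising measure on the Cayley tree of order $k$ is not a pure state when $k\tanh^2(\beta J)>1$ (see \cite{BRZ}, \cite{EKPS}).

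Herrera, Rozikov and Velasco \cite{HRV} couple a hidden Ising layer to an observed one. They construct translation-invariant Gibbs measures and propose to use them to predict the first layer from the second. They compute conditional probabilities on a single edge, and they suggest that the observations reduce the degeneracy of the hidden layer. In this paper we study the question behind this proposal. Once the observations are given, can the hidden layer still be in several phases? If not, how much of the data is needed to predict one spin?

The absence of such a conditional phase transition is called \emph{boundary irrelevance} \cite{ACGP}; compare conditional mixing in \cite{RvH}. It was conjectured for symmetric emission channels on regular and Poisson trees in \cite{ACGP}, \cite{KMS}, \cite{MX1}. Abbe, Cornacchia, Gu and Polyanskiy \cite{ACGP} proved it for signal-to-noise ratios outside $[1,3.513]$. The closest earlier result is that of Yu and Polyanskiy \cite{YP}, who proved it at all temperatures on Galton--Watson trees and on some other recursively generated trees. Their theorem assumes a symmetric emission channel and a uniform prior. Their contraction is not multiplicative, so it gives no rate.

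A biased prior appears in community detection as soon as the two communities have different sizes. Using the cavity method, Zhang, Moore and Newman \cite{ZMN} predicted that the detectability transition of the planted partition model then disappears, with no coexisting BP fixed points. When the degree diverges the problem reduces to a scalar recursion (see \cite{MX2} and \cite[Section IV-C]{YP}). Optimal algorithms for asymmetric block models are also known at large signal-to-noise ratio \cite{CS}. To our knowledge the prediction has remained open for general bounded degrees.

We prove boundary irrelevance, with explicit exponential rates that do not depend on the degrees, in three cases:
\begin{itemize}
\item for the hidden Ising model on every tree, with arbitrary couplings and emission channels that need not be symmetric or identical (Theorem \ref{t1});
\item for the flip-symmetric Gibbs measure of the Hamiltonian of \cite{HRV}, in which the observed spins interact (Theorem \ref{t2});
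\item for Poisson trees with any prior and any emission channel, provided that one of the two breaks the spin-flip symmetry (Theorem \ref{t3}).
\end{itemize}
The last result confirms the prediction that, for two unequal communities, local BP always attains the optimal accuracy (Theorem \ref{t5}). Statements of this kind are not true for general spin systems: boundary irrelevance can fail for the Potts model with $q\ge4$ states \cite{GP}.

The main new tool is a measure of information about a spin, namely the explained variance divided by the prior \emph{standard deviation}. With this normalization, the contributions of the branches at a vertex add up to at most the whole, whatever the field at that vertex. For biased Poisson trees we use a second functional, which is exactly additive over the branches. The $\chi^2$-information, the Bhattacharyya coefficient and the interpolation by random revealing are standard tools (see \cite{ACGP}, \cite{EKPS}).

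The paper is organized as follows. Section 2 defines the models. Section 3 proves two inequalities for binary channels. Section 4 proves boundary irrelevance in the three cases. Section 5 gives the applications to prediction and to community detection.

\section{Preliminaries}

{\bf Trees.} Let $\Gamma=(V,L)$ be a locally finite tree with root $x^0$. We write $W_n$ and $V_n$ for the sphere and the ball of radius $n$ about $x^0$, and $S(x)$ for the set of direct successors of $x$. In the Cayley tree $\Gamma^k$ every vertex has $k+1$ neighbors. Each vertex carries a hidden spin $s(x)\in\{-1,1\}$ and an observation $\sigma(x)$.

\medskip\noindent
{\bf Channels.} A channel $A=(P_+,P_-)$ is a pair of probability densities on a standard Borel space. They give the law of an observation when the spin is $\pm1$. The \emph{Bhattacharyya coefficient} of $A$ is
$$\rho(A)=\int\sqrt{P_+P_-}\in[0,1].$$
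It equals $1$ only if the observation is independent of the spin.

\medskip\noindent
{\bf Model I (hidden Ising model).} The spin $s(x^0)$ is uniform. Along an edge $\langle x,y\rangle$ the transition probability is $\frac12(1+\lambda_{xy}s(x)s(y))$, where $\lambda_{xy}\in[-1,1]$. For $\lambda_{xy}=\tanh(\beta J_{xy})$ this is the free Ising measure with couplings $J_{xy}$. Given $s$, the observations are independent, and $\sigma(x)$ is the output of a channel $A_x$ with input $s(x)$.

\medskip\noindent
{\bf Model II (bilayer model).} On $\Gamma^k$, $k\ge1$, let $\sigma(x)\in\{-1,1\}$, and consider the Hamiltonian of \cite{HRV}:
\begin{equation}\label{Ha}
H(s,\sigma)=-J\sum_{\langle x,y\rangle}\bigl(s(x)s(y)-\sigma(x)\sigma(y)\bigr)-\sum_{x}p(\sigma(x)|s(x)).
\end{equation}
We assume $p(1|1)=p(-1|-1)$ and $p(1|-1)=p(-1|1)$. Put $\lambda=\tanh(\beta J)$, and let $\alpha\in(-1,1)$ be the unique solution of
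$$\artanh\alpha+k\artanh(\lambda^2\alpha)=\tfrac\beta2\bigl(p(1|1)-p(-1|1)\bigr).$$
Model II is the tree-indexed Markov chain whose root law is proportional to $(1+\alpha s\sigma)(1-\lambda^2\alpha s\sigma)$ and whose transition probabilities are
\begin{equation}\label{tr}
\mathbb P(s',\sigma'\,|\,s,\sigma)=\frac{(1+\lambda ss')(1-\lambda\sigma\sigma')(1+\alpha s'\sigma')}{4(1-\lambda^2\alpha s\sigma)}.
\end{equation}
This is the translation-invariant splitting Gibbs measure of (\ref{Ha}) that is invariant under $(s,\sigma)\mapsto(-s,-\sigma)$. It corresponds to the solution in \cite[Propositions 1 and 2]{HRV}.

\medskip\noindent
{\bf Model III (biased Poisson tree).} Let $d>0$, $|\lambda|\le1$ and $|\alpha|<1$. The root spin has mean $\alpha$. For $s'=\pm1$, a vertex with spin $s$ has a Poisson number of successors with spin $s'$, of mean $\frac d2(1+\alpha s')(1+\lambda ss')$, and these numbers are independent. Every vertex emits $\sigma(x)$ through the same channel, of coefficient $\rho\le1$. The shape of the tree is observed as well.

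\medskip\noindent
{\bf Influence of the boundary.} In each model put
$$m_n=\E[s(x^0)\,|\,\sigma_{V_n}],\qquad m_n^*=\E[s(x^0)\,|\,\sigma_{V_n},s_{W_n}],\qquad \Delta_n=\E(m_n^*-m_n)^2 .$$
In Model III both expectations are also conditioned on the first $n$ generations of the tree. Thus $m_n$ is the output of $n$ rounds of BP, and $m_n^*$ is the output when BP is started from the true boundary spins. Note that $\Delta_n=\E(m_n^*)^2-\E m_n^2$. Boundary irrelevance means that $\Delta_n\to0$.

\section{Two inequalities for binary channels}

Let a spin of mean $c\in(-1,1)$ be observed through $A=(P_+,P_-)$. We write $\E_c$ for the expectation, $P_c=\frac{1+c}2P_++\frac{1-c}2P_-$ for the density of the output, and $m_A$ for the posterior mean. Define
$$Q_A(c)=\E_c(m_A-c)^2,\qquad I_A(c)=\frac{Q_A(c)}{1-c^2},\qquad \Phi_A(c)=\frac{Q_A(c)}{\sqrt{1-c^2}},$$
and let all three vanish at $c=\pm1$. They take values in $[0,1]$. Bayes' formula gives $1-m_A^2=(1-c^2)P_+P_-/P_c^2$ and $m_A-c=(1-c^2)(P_+-P_-)/(2P_c)$. Therefore
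\begin{equation}\label{I}
I_A(c)=1-\int\frac{P_+P_-}{P_c}=\frac{1-c^2}4\int\frac{(P_+-P_-)^2}{P_c},\qquad |c|<1.
\end{equation}
By the first formula, $I_A$ is concave on $[-1,1]$. By the second, and since $P_c\le(\sqrt{P_+}+\sqrt{P_-})^2$,
\begin{equation}\label{Il}
I_A(c)\ge\tfrac12(1-\rho(A))(1-c^2).
\end{equation}

We write $AB$ for the channel that returns conditionally independent outputs of $A$ and $B$. Orthogonality of martingale increments gives
\begin{equation}\label{ch}
Q_{AB}(c)=Q_A(c)+\E_cQ_B(m_A).
\end{equation}

\begin{lemma}\label{l1}
Let $B=B_1\cdots B_r$, and let $B^{(i)}$ be the same product without $B_i$. Then
$$\sum_{i=1}^r\E_c\Phi_{B_i}(m_{B^{(i)}})\le\Phi_B(c).$$
\end{lemma}
\begin{proof}
We may assume $|c|<1$. For two channels $A$ and $A'$, use the inequality $2\sqrt{uv}\le u+v$, then the concavity of $I_{A'}$ and (\ref{ch}):
\begin{align*}
2\sqrt{1-c^2}\;\E_c\Phi_{A'}(m_A)&=\E_c\Bigl[2\sqrt{(1-c^2)(1-m_A^2)}\;I_{A'}(m_A)\Bigr]\\
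&\le(1-c^2)\,\E_cI_{A'}(m_A)+\E_cQ_{A'}(m_A)\\
&\le Q_{A'}(c)+Q_{AA'}(c)-Q_A(c).
\end{align*}
Adding the same inequality with $A$ and $A'$ exchanged proves the case $r=2$.

For $r>2$, condition on the output of $B_r$ and apply the induction hypothesis with prior mean $m_{B_r}$. The first $r-1$ terms add up to at most $\E_c\Phi_{B^{(r)}}(m_{B_r})$. Now apply the case $r=2$ to $B^{(r)}$ and $B_r$.
\end{proof}

\begin{lemma}\label{l2}
For any channels $A$ and $B$ we have $\E_c\Phi_B(m_A)\le\rho(A)\,\Phi_{AB}(c)$.
\end{lemma}
\begin{proof}
Let $A=(P_+,P_-)$, $B=(R_+,R_-)$ and $\rho=\rho(A)$. We may assume $|c|<1$ and $\rho>0$. The joint density of the two outputs is $D=P_cR_{m_A}=R_cP_{m_B}$. By (\ref{I}),
$$\frac{\E_c\Phi_B(m_A)}{\sqrt{1-c^2}}=\rho-\iint\frac{\sqrt{P_+P_-}\,P_c\,R_+R_-}{D},\qquad
\frac{\Phi_{AB}(c)}{\sqrt{1-c^2}}=1-\iint\frac{P_+P_-R_+R_-}{D}.$$
Fix an output of $B$ with $R_+R_->0$, and let $b\in(-1,1)$ be the corresponding value of $m_B$. It suffices to show that
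\begin{equation}\label{cheb}
\rho\int\frac{P_+P_-}{P_b}\le\int\frac{\sqrt{P_+P_-}\,P_c}{P_b}.
\end{equation}
For fixed $b$ the right side is affine in $c$, so by symmetry it is enough to treat $c=-1$.

Let $\langle\cdot\rangle$ be the average with respect to the density $\sqrt{P_+P_-}/\rho$, and put $\ell=P_+/P_-$. The ratio $f=P_-/P_b$ is a decreasing function of $\ell$, and $\rho\langle\sqrt\ell\rangle\le\int P_+=1$. By Chebyshev's association inequality,
$$\rho^2\langle\sqrt\ell\,f\rangle\le\rho^2\langle\sqrt\ell\rangle\langle f\rangle\le\rho\langle f\rangle .$$
This is (\ref{cheb}) for $c=-1$.
\end{proof}

We shall pass from $m_n$ to $m_n^*$ by revealing each spin of $W_n$ independently with probability $t$. On a fixed tree, the observations in a subtree then form a channel $A$ that depends on $t$, and $Q_A(c)$ is a polynomial in $t$.

\begin{defn}
Fix $t\in(0,1)$ and $K\geq 0$. Such a channel has \emph{sensitivity at most $K$} if $\partial_tQ_A(c)\le K\Phi_A(c)$ for all $c$.
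\end{defn}

\begin{pro}\label{pv}
Suppose that $B_1,\dots,B_r$ have sensitivity at most $K$ and that $A$ does not depend on $t$. Then $AB_1\cdots B_r$ has sensitivity at most $\rho(A)K$.
\end{pro}
\begin{proof}
Let $B=B_1\cdots B_r$. Give each $B_i$ its own parameter $t_i$, and compute the derivative in $t_i$ from (\ref{ch}), with $B_i$ observed last. Summing over $i$ gives
$$\partial_tQ_{AB}(c)=\sum_i\E_c(\partial_tQ_{B_i})(m_{AB^{(i)}})\le K\sum_i\E_c\Phi_{B_i}(m_{AB^{(i)}}).$$
By Lemma \ref{l1}, applied conditionally on the output of $A$, this is at most $K\,\E_c\Phi_B(m_A)$. Now use Lemma \ref{l2}.
\end{proof}

\section{Irrelevance of the boundary}

\subsection{Case: the hidden Ising model on an arbitrary tree}

\begin{thm}\label{t1}
In Model I, suppose that $\rho(A_x)\le\rho<1$ for all $x$. Then for every tree, all couplings and all $n\ge0$,
$$\Delta_n\le\rho^n\log\frac9{1-\rho}.$$
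\end{thm}
\begin{proof}
For $x\in V_n$, let $Y_x$ be the channel from $s(x)$ to the emissions and revealed spins in the subtree of $V_n$ rooted at $x$.

{\sl The boundary.} Let $x\in W_n$. Put $v=\sqrt{1-c^2}$ and $t_0=(1-\rho)/2$. Then $Q_{Y_x}(c)=v^2(t+(1-t)I_{A_x}(c))$. By (\ref{Il}),
$$\frac{\partial_tQ_{Y_x}(c)}{\Phi_{Y_x}(c)}\le\frac{v}{t+(1-t)t_0v^2}\le K(t):=\min\Bigl\{\frac1t,\ \frac1{2\sqrt{t_0t(1-t)}}\Bigr\}.$$

{\sl An edge.} Let $y\in S(x)$, and let $B_y$ be the channel from $s(x)$ to the output of $Y_y$. If $s(x)$ has mean $c$, then $s(y)$ has mean $\lambda_{xy}c$. Moreover, $\E_c[s(x)|s(y)]$ is an affine function of $s(y)$, whose slope $b$ does not depend on $t$. Hence $Q_{B_y}(c)=b^2Q_{Y_y}(\lambda_{xy}c)$. If $Y_y$ has sensitivity at most $K$, then
$$\partial_tQ_{B_y}(c)\le\frac{K\,Q_{B_y}(c)}{\sqrt{1-\lambda_{xy}^2c^2}}\le K\Phi_{B_y}(c).$$

{\sl The root.} For $x\in V_{n-1}$ we have $Y_x=A_x\prod_{y\in S(x)}B_y$. By Proposition \ref{pv} and induction, $Y_{x^0}$ has sensitivity at most $\rho^nK(t)$. Since $\Phi\le1$ and $t_0\le\frac12$,
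$$\Delta_n=\int_0^1\partial_tQ_{Y_{x^0}}(0)\,dt\le\rho^n\Bigl(\int_0^{t_0}\frac{dt}{\sqrt{2t_0t}}+\int_{t_0}^1\frac{dt}t\Bigr)=\rho^n\Bigl(\sqrt2+\log\frac2{1-\rho}\Bigr).$$
Finally, $2e^{\sqrt2}<9$.
\end{proof}

\begin{rk}
The dependence on $n$ is optimal. Take a path with $\lambda_{xy}=1$, and let each emission erase the spin with probability $\rho$ and show it otherwise. This channel has coefficient $\rho$, and $\Delta_n=\rho^{n+1}$.
\end{rk}

\subsection{Case: the bilayer Hamiltonian}

Assume $p(1|1)\ne p(-1|1)$, so that $\alpha\ne0$, and put
$$\delta=\tfrac12\alpha^2(1-\lambda^2)^2>0.$$
We use the variables $\tau(x)=s(x)\sigma(x)$ and $\eta_{xy}=\sigma(x)\sigma(y)$. The sign $\sigma(x^0)$ is independent of them. So $\Delta_n$ does not change if we regard the $\tau(x)$ as the hidden spins and the edge labels $\eta_{xy}$ as the observations. With $w_\eta=(1-\lambda\eta)/2$, formula (\ref{tr}) becomes
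$$\mathbb P(\eta,\tau'\,|\,\tau)=\frac{w_\eta(1+\lambda\eta\tau\tau')(1+\alpha\tau')}{2(1-\lambda^2\alpha\tau)}.$$
These hidden spins are biased, so the edge step of Theorem \ref{t1} no longer applies. The next lemma shows that the information in $\eta$ compensates for the bias.

\begin{lemma}\label{l3}
Let $A$ be a channel with input $\tau'$. Let $B$ be the channel with input $\tau$ that returns $\eta$ together with the output of $A$.
\begin{itemize}
\item[(i)] If $A$ has sensitivity at most $K$, then $B$ has sensitivity at most $K/(1+\delta)$.
\item[(ii)] If $A$ shows $\tau'$ with probability $t$ and nothing otherwise, then $B$ has sensitivity at most $1/\delta$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\tau$ have mean $c\in(-1,1)$. Its law is proportional to $(1+r\tau)(1-\lambda^2\alpha\tau)$ for some $r\in(-1,1)$. Put
$$\gamma=\lambda r,\qquad u=\gamma\alpha,\qquad N_\eta=1+\eta u,\qquad N=1-\lambda u,\qquad a=\frac{\alpha^2}{1-\alpha^2}.$$
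The joint law of $(\tau,\eta,\tau')$ is $w_\eta(1+r\tau)(1+\lambda\eta\tau\tau')(1+\alpha\tau')/(4N)$. From it we read off
$$\mathbb P(\eta)=\frac{w_\eta N_\eta}N,\qquad \E[\tau|\eta]=\frac{r+\eta\lambda\alpha}{N_\eta},\qquad c_\eta:=\E[\tau'|\eta]=\frac{\alpha+\eta\gamma}{N_\eta},$$
$$1-c^2=\frac{(1-r^2)(1-\lambda^4\alpha^2)}{N^2},\qquad 1\pm c_\eta=\frac{(1\pm\alpha)(1\pm\eta\gamma)}{N_\eta}.$$
Also, $\E[\tau|\eta,\tau']$ has slope $\eta\lambda(1-r^2)/(1-\gamma^2)$ in $\tau'$. Write $I_\eta=I_A(c_\eta)$ and $\bar I=\sum_\eta w_\eta I_\eta$. Decomposing the variance of $m_B$ according to $\eta$ gives
\begin{equation}\label{QB}
Q_B(c)=C\Bigl((1-\lambda^2)\Omega+\sum_\eta w_\eta\frac N{N_\eta}I_\eta\Bigr),
\end{equation}
where
$$C=\frac{\lambda^2(1-r^2)^2(1-\alpha^2)}{N^2(1-\gamma^2)},\qquad
\Omega=\frac{a(1-\gamma^2)}{1-u^2}=a+\frac12\sum_\eta\frac{\eta u}{N_\eta}.$$
Only the $I_\eta$ depend on $t$. We shall also use the identity
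\begin{equation}\label{wN}
w_\eta\frac N{N_\eta}=w_\eta-\frac{1-\lambda^2}2\cdot\frac{\eta u}{N_\eta}.
\end{equation}

(ii) Here $I_\eta=t$. By (\ref{QB}) and (\ref{wN}), $\partial_tQ_B=C\bigl(1+(1-\lambda^2)u^2/(1-u^2)\bigr)\le2C$. On the other hand, $\Phi_B\ge Q_B\ge C(1-\lambda^2)\Omega\ge2\delta C$.

(i) By assumption, $\partial_tI_\eta\le KI_\eta/\sqrt{1-c_\eta^2}$. So (\ref{QB}) gives
$$\sqrt{1-c^2}\;\partial_tQ_B(c)\le KCR\bar I,\qquad R=\sqrt{\frac{1-r^2}{1-\gamma^2}\cdot\frac{1-\lambda^4\alpha^2}{1-\alpha^2}}.$$
It remains to prove that $Q_B(c)\ge(1+\delta)CR\bar I$. We first claim that
\begin{equation}\label{cl}
\frac{\eta u}{N_\eta}(I_\eta-I_{-\eta})\le\frac{\gamma^2}{1-\gamma^2}\,I_{-\eta},\qquad\eta=\pm1.
\end{equation}
Since $I_A$ is concave and nonnegative, $I_\eta$ lies between the two numbers
$$I_{-\eta}\,\frac{1\pm c_\eta}{1\pm c_{-\eta}}=I_{-\eta}\,\frac{(1+g)(1-gq)}{(1-g)(1+gq)},\qquad (g,q)=\pm(\eta\gamma,\alpha).$$
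If $I_\eta$ is replaced by either of them, the left side of (\ref{cl}) becomes
$$I_{-\eta}\,\frac{g^2}{1-g^2}\cdot\frac{2(1-q)\cdot q(1+g)}{(1+gq)^2}.$$
The last fraction is at most $1$, because $1+gq=(1-q)+q(1+g)$. This proves (\ref{cl}).

By (\ref{wN}), $Q_B(c)=C(\bar I+(1-\lambda^2)\Lambda)$, where $\Lambda=\Omega-\frac12\sum_\eta\eta uI_\eta/N_\eta$. From $\Omega\ge\Omega I_{-\eta}$ and (\ref{cl}) we get, for each $\eta$,
$$\Lambda\ge aI_{-\eta}-\frac{\eta u}{2N_\eta}(I_\eta-I_{-\eta})\ge\Bigl(a-\frac{\gamma^2}{2(1-\gamma^2)}\Bigr)I_{-\eta}.$$
By averaging, the last bound also holds with $\bar I$ in place of $I_{-\eta}$. Next, the inequality between the geometric and arithmetic means and $r^2\ge\gamma^2$ give
$$R\le1+(1-\lambda^2)\Bigl(\frac{1+\lambda^2}2\,a-\frac{\gamma^2}{2(1-\gamma^2)}\Bigr).$$
Therefore $Q_B(c)\ge C\bar I\bigl(R+\frac12(1-\lambda^2)^2a\bigr)$. Since $R\le1/(1-\alpha^2)$, we have $a\ge\alpha^2R$, and the proof is complete.
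\end{proof}

\begin{thm}\label{t2}
In Model II, suppose that $p(1|1)\ne p(-1|1)$. Then for all $k\ge1$, $J\in\mathbb R$, $\beta>0$ and $n\ge1$,
$$\Delta_n\le\delta^{-1}(1+\delta)^{1-n}.$$
\end{thm}
\begin{proof}
Apply Lemma \ref{l3}(ii) on the edges entering $W_n$, and Lemma \ref{l3}(i) on the other $n-1$ levels of edges. At each vertex apply Proposition \ref{pv} with a trivial channel $A$. The resulting channel at the root has sensitivity at most $\delta^{-1}(1+\delta)^{1-n}$. Take for $c$ the mean of $\tau(x^0)$, use $\Phi\le1$, and integrate over $t$.
\end{proof}

\begin{rk}
The hypothesis is needed. If $p(1|1)=p(-1|1)$, the layers are independent and $s$ has the free Ising law. Then $\Delta_n\not\to0$ when $k\lambda^2>1$. Theorem \ref{t2} shows that an arbitrarily weak coupling of the layers removes this transition. We make no claim about the Gibbs measures of (\ref{Ha}) that break the flip symmetry.
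\end{rk}

\subsection{Case: the biased Poisson tree}

Here we need a different functional. Let $T(x)=\tanh x+x/4$. For $m=\tanh h$ and $\kappa\in\mathbb R$ put
$$\Psi(m,\kappa)=\frac{h\bigl(T(\kappa+h)-T(\kappa)\bigr)+\frac34(\cosh h-1)}{\cosh h},$$
and extend by continuity, so that $\Psi(\pm1,\kappa)=\frac34$. Since $0\le T'\le\frac54$ and $h^2\le2(\cosh h-1)$,
\begin{equation}\label{Pb}
\tfrac34\bigl(1-\sqrt{1-m^2}\bigr)\le\Psi(m,\kappa)\le\tfrac{13}4 .
\end{equation}
The first lemma below will be used on the edges and the second at the vertices.

\begin{lemma}\label{l4}
Let $|\lambda|\le1$, $|m|\le1$ and $\tanh\kappa'=\lambda\tanh\kappa$. Then
$$\lambda^2\cosh^3\kappa'\;\Psi(m,\kappa')\le\cosh^3\kappa\;\Psi(\lambda m,\kappa).$$
\end{lemma}
\begin{proof}
By continuity we may assume $\lambda\ne0$ and $0<|m|<1$. With $c=\tanh\kappa$,
$$F(m,c):=\frac{\cosh^3\kappa}{m^2}\,\Psi(m,\kappa)=\frac{U_0(h)}{(1+cm)(1-c^2)^{1/2}}+\frac{U(h)}{(1-c^2)^{3/2}},$$
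where
$$U_0(h)=\frac h{\sinh h},\qquad U(h)=\frac{\cosh h}{4\sinh^2h}\bigl(h^2+3(\cosh h-1)\bigr).$$
We must show $F(m,\lambda c)\le F(\lambda m,c)$. Since $F(-m,-c)=F(m,c)$, it suffices to prove $(m\partial_m-c\partial_c)F\le0$. Note that $m\partial_m=\sinh h\cosh h\,\partial_h$. Put $a=-m\partial_mU_0\ge0$ and $b=m\partial_mU$. Then
\begin{equation}\label{dF}
\begin{split}
(1-c^2)^{3/2}(m\partial_m-c\partial_c)F&=b-\frac{(1-c^2)a+c^2U_0}{1+cm}-\frac{3c^2U}{1-c^2}\\
&\le b-(1-|c|)a-3c^2U.
\end{split}
\end{equation}
Multiplying $a$, $b$ and $U$ by $4\sinh^2h/\cosh h$, we obtain
\begin{align*}
\tilde a&=2h\sinh2h-4\sinh^2h=\sum_{j\ge2}\frac{4^j(2j-2)}{(2j)!}\,h^{2j},\\
\tilde b&=h\sinh2h-h^2(1+\cosh^2h)+3(\cosh h-1)^2=\sum_{j\ge2}\frac{4^{j-1}(6+5j-2j^2)-6}{(2j)!}\,h^{2j},\\
\tilde U&=h^2+3(\cosh h-1)\ge\tfrac52h^2+\tfrac18h^4.
\end{align*}
The numerators in $\tilde a$ are $32,256,\dots$. Those in $\tilde b$ are $26,42,-390,-4870,\dots$, and they are negative for all $j\ge4$. Hence $b\le\frac{13}{16}a$.

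Next let $x=h^2$. Using $x^3\ge10x^2-25x$ and $x^4\ge50x^2-625$, we get
\begin{align*}
(\tilde b-\tfrac95\tilde U)/x&\le-4.5+0.86x+0.06x^2-0.009x^3-0.001x^4\\
&\le-3.875+1.085x-0.08x^2<0,
\end{align*}
because $1.085^2<1.24=4\cdot3.875\cdot0.08$. Hence $b\le\frac95U$.

If $b\le0$, then (\ref{dF}) is nonpositive. If $b>0$, it is nonpositive because
$$(1-|c|)a+3c^2U\ge b\Bigl(\frac{16}{13}(1-|c|)+\frac53c^2\Bigr)\ge\frac{848}{845}\,b .$$
This completes the proof.
\end{proof}

\begin{lemma}\label{l5}
Let $h$ be a real random variable with $\E\cosh h\le1+u$, let $\kappa\in\mathbb R$, and put $\Sigma=\E[h(T(\kappa+h)-T(\kappa))]+\frac34u$. Then
$$\Cov\bigl(h,T(\kappa+h)\bigr)+\tfrac34\log(1+u)\le\Bigl(1-\frac{\min\{u,1\}}{400}\Bigr)\Sigma .$$
\end{lemma}
\begin{proof}
Let $\bar h=\E h$. Replacing $(h,\kappa)$ by $(-h,-\kappa)$ if necessary, assume $\bar h\ge0$. The difference between $\Sigma$ and the left side is
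$$\tfrac34\bigl(u-\log(1+u)\bigr)-X,\qquad X=\bar h\;\E[\tanh\kappa-\tanh(\kappa+h)]-\bar h^2/4.$$
We bound $X$ in two ways, using $\frac12\E h^2+\frac1{24}\E h^4\le u$.

Let $y=\sech\kappa$. Since $\tanh'=\sech^2$ and $|\sech'|\le\frac12$, we have
$$|\tanh(\kappa+h)-\tanh\kappa-y^2h|\le yh^2/2+|h|^3/12.$$
Completing two squares, and using $(\E|h|^3)^2\le\E h^2\,\E h^4$, we get
$$X\le\Bigl(\frac{\bar hy\,\E h^2}2-\bar h^2y^2\Bigr)+\Bigl(\frac{\bar h\,\E|h|^3}{12}-\frac{\bar h^2}4\Bigr)\le\frac{(\E h^2)^2}{16}+\frac{\E h^2\,\E h^4}{144}\le\frac{u^2}4.$$
Also $\tanh\kappa-\tanh(\kappa+h)\le(|h|-h)/2$, and so
$$X\le\tfrac12\bar h\,\E|h|-\tfrac34\bar h^2\le\tfrac1{12}\E h^2\le u/6 .$$
Thus $X\le M:=\min\{u^2/4,u/6\}$.

The function $(u-\log(1+u))/u^2$ decreases, and $(u-\log(1+u))/u$ increases. So $(u-\log(1+u))/M$ is smallest at $u=\frac23$, where it equals $6-9\log\frac53>\frac75$. The difference above is therefore at least $M/20\ge u\min\{u,1\}/120$. Finally, $\Sigma\le\frac54\E h^2+\frac34u\le\frac{13}4u$, and $120\cdot\frac{13}4<400$.
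\end{proof}

\begin{thm}\label{t3}
In Model III, suppose that $\varepsilon:=1-\rho\sqrt{1-\alpha^2}>0$. Then for all $d>0$, $|\lambda|\le1$ and $n\ge0$,
$$\Delta_n\le\frac5\varepsilon\Bigl(1-\frac\varepsilon{400}\Bigr)^n.$$
\end{thm}
\begin{proof}
If $\rho=0$ then $\Delta_n=0$, so assume $\rho>0$. Let $\nu_j$ be the law of the posterior mean of the root spin, given the tree and the emissions up to generation $j$, when each spin of generation $j$ is revealed with probability $t$. It has mean $\alpha$ for every $t$.

{\sl The recursion.} Given the root spin $s$, the posterior means computed in the subtrees of its successors form a Poisson process of intensity $d(1+\lambda sm)\nu_j(dm)$. They are a sufficient statistic for these subtrees. Let $P_\pm$ be the emission densities with respect to a reference probability measure. Bayes' formula gives
\begin{equation}\label{rec}
\begin{gathered}
\int f\,d\nu_{j+1}=\E\Bigl[\frac{w_++w_-}2\,f\Bigl(\frac{w_+-w_-}{w_++w_-}\Bigr)\Bigr],\\
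w_\pm=(1\pm\alpha)P_\pm(\sigma)\,e^{\mp d\lambda\alpha}\prod_{i=1}^D(1\pm\lambda M_i).
\end{gathered}
\end{equation}
Here $\sigma$ has the reference law, $D$ is Poisson with mean $d$, the $M_i$ have law $\nu_j$, and all are independent.

{\sl The derivative.} The measure $\nu_0$ is affine in $t$, and (\ref{rec}) is an entire power series in $\nu_j$. So $\dot\nu_j=\partial_t\nu_j$ exists in total variation. It annihilates affine functions, and
\begin{equation}\label{der}
\int f\,d\dot\nu_{j+1}=d\iint(1+\lambda mm')\,f\Bigl(\frac{m+\lambda m'}{1+\lambda mm'}\Bigr)\dot\nu_j(dm')\,\nu_{j+1}(dm).
\end{equation}
For $c=\tanh\kappa$ define
$$G_j(c)=\int\frac{m^2}{1+cm}\,\dot\nu_j(dm),\qquad g_j(\kappa)=\frac{G_j(c)}{\cosh^3\kappa},\qquad \hat g_j(\kappa)=\frac{d\lambda^2G_j(\lambda c)}{\cosh^3\kappa}.$$
Take $f(x)=x^2/(1+cx)$ in (\ref{der}). Write $v=\lambda m'$, $m=\tanh h$ and $c_1=\tanh(\kappa+h)$. The integrand is
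$$\frac{(m+v)^2}{(1+cm)(1+c_1v)}=\frac{(1-m^2)^2}{(1+cm)^3}\cdot\frac{v^2}{1+c_1v}+\mbox{(an affine function of $v$)}.$$
For $m=\pm1$ it is affine in $v$. Since $1-c_1^2=(1-c^2)(1-m^2)/(1+cm)^2$, we obtain
\begin{equation}\label{g}
g_{j+1}(\kappa)=Z_{j+1}\,\hat\E\,\hat g_j(\kappa+h),\qquad Z_j:=\int\sqrt{1-m^2}\,\nu_j(dm).
\end{equation}
Under $\hat\E$, the variable $m=\tanh h$ has the tilted law $\sqrt{1-m^2}\,\nu_{j+1}(dm)/Z_{j+1}$.

{\sl The tilted law.} Tilting replaces the weight $(w_++w_-)/2$ in (\ref{rec}) by $\sqrt{w_+w_-}$, which is a product of independent factors. Hence
$$Z_{j+1}=(1-\varepsilon)e^{-H_j},\qquad H_j=d\int\bigl(1-\sqrt{1-\lambda^2m^2}\bigr)\nu_j(dm).$$
Moreover, under $\hat\E$ we have $h=h_0+\sum_i\xi_i$, where $\{\xi_i\}$ is a Poisson process independent of $h_0$. Its intensity $\omega$ is the image of $d\sqrt{1-\lambda^2m^2}\,\nu_j(dm)$ under $m\mapsto\artanh(\lambda m)$. All moments below are finite, because $\int\cosh\xi\,\omega(d\xi)\le d$ and $\hat\E\cosh h\le1/Z_{j+1}$.

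By the definition of $\Psi$ and Mecke's formula for Poisson processes,
\begin{align}
\hat\E\Bigl[d\int\Psi(\lambda m',\kappa+h)\,\nu_j(dm')\Bigr]
&=\int\xi\;\hat\E\bigl[T(\kappa+h+\xi)-T(\kappa+h)\bigr]\,\omega(d\xi)+\tfrac34H_j\notag\\
&=\Cov\Bigl(\sum_i\xi_i,\,T(\kappa+h)\Bigr)+\tfrac34H_j\notag\\
&\le\Cov\bigl(h,T(\kappa+h)\bigr)+\tfrac34\log(1/Z_{j+1}),\label{add}
\end{align}
with covariances taken under $\hat\E$. In the last step we used $\Cov(h_0,T(\kappa+h))\ge0$. This holds because $T$ is increasing and $h_0$ is independent of $\{\xi_i\}$.

{\sl The induction.} We claim that for all $j$ and $\kappa$,
\begin{equation}\label{ind}
g_j(\kappa)\le K_j\int\Psi(m,\kappa)\,\nu_j(dm),\qquad K_j=\frac4{3\varepsilon}\Bigl(1-\frac\varepsilon{400}\Bigr)^j.
\end{equation}
The function $\frac{m^2}{1+cm}+\frac{1-m^2}{(1-c^2)(1+cm)}$ is affine in $m$. Writing $\nu^\circ$ for $\nu_0$ at $t=0$, we therefore have
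$$g_0(\kappa)=\int\frac{(1-m^2)\sqrt{1-c^2}}{1+cm}\,\nu^\circ(dm)\le1.$$
Since $Z_0\le1-\varepsilon$, the case $j=0$ follows from (\ref{Pb}).

Assume (\ref{ind}) for $j$. By Lemma \ref{l4}, $\hat g_j(\kappa)\le K_j\,d\int\Psi(\lambda m',\kappa)\,\nu_j(dm')$ for all $\kappa$. Insert this in (\ref{g}) and use (\ref{add}). Then apply Lemma \ref{l5} under $\hat\E$, with $u=1/Z_{j+1}-1\ge\varepsilon$. This gives $g_{j+1}(\kappa)\le K_{j+1}Z_{j+1}\Sigma$. Since $Z_{j+1}\Sigma=\int\Psi(m,\kappa)\,\nu_{j+1}(dm)$, the claim follows.

Finally, by (\ref{ind}) and (\ref{Pb}), $\Delta_n=\int_0^1g_n(0)\,dt\le\frac{13}4K_n$.
\end{proof}

\begin{rk}
Every law on $[-1,1]$ with mean $\alpha$ is the law of the posterior mean for some channel. Started from such a law, $n+1$ steps of (\ref{rec}) produce the law of a posterior mean $m'$ that uses the data defining $m_n$ and a further noisy observation of $s_{W_n}$. Then $\E(m'-m_n)^2\le\Delta_n$. So for $\varepsilon>0$ the recursion (\ref{rec}) has exactly one fixed point with mean $\alpha$, and all such laws converge to it exponentially fast.
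\end{rk}

\begin{rk}
The proof needs only that $Z_j\le1-\varepsilon$ for all $j$. So it also applies when $\alpha=0$, $d\lambda^2>1$, and only the last generation is observed, through a channel $A$ with $Q_A(0)>0$. Indeed, let $q_j=\int m^2d\nu_j$. The best linear estimator based on the sum of the incoming posterior means gives $q_{j+1}\ge d\lambda^2q_j/(1+d\lambda^2q_j)$. Since $Z_j\le1-q_j/2$, we can take $\varepsilon=\frac12\min\{Q_A(0),1-1/(d\lambda^2)\}$. Thus a noisy boundary is asymptotically as good as an exact one. This was conjectured in \cite{MNS} and proved in \cite{YP}; our argument adds an exponential rate.
\end{rk}

\section{Interpretation of the results and applications}

\subsection{Predicting the hidden configuration}

In Models I and II, the Markov property and Jensen's inequality give
$$\E\bigl(\E[s(x^0)|\sigma]-m_n\bigr)^2\le\Delta_n.$$
So the optimal denoiser is approximated within mean square error $\epsilon$ by $O(\log(1/\epsilon))$ rounds of BP. In Model I the constant depends only on $\rho$. The next theorem concerns the whole posterior $\mu(\cdot|\sigma)$ of the hidden layer, which is a Gibbs measure of an Ising model in a random field.

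\begin{thm}\label{t4}
Assume the hypotheses of Theorem \ref{t1} with all $|\lambda_{xy}|<1$, or those of Theorem \ref{t2}. Then for almost every $\sigma$ the posterior $\mu(\cdot|\sigma)$ has trivial tail, that is, it is a pure state.
\end{thm}
\begin{proof}
Let $\mathcal G_n$ be generated by all the observations and by the hidden spins outside $V_{n-1}$, and let $\mathcal G=\bigcap_n\mathcal G_n$. By the Markov property, $m_n^*=\E[s(x^0)|\mathcal G_n]$. Since $\Delta_n\to0$, martingale convergence gives $\E[s(x^0)|\mathcal G]=\E[s(x^0)|\sigma]$. Neither the model nor $\mathcal G$ depends on the choice of the root. So the same identity holds at every vertex.

Fix $r$. Let $\mathcal P$ be the compact set of laws on $\{-1,1\}^{V_r}$ that are proportional to $\prod(1+\lambda_{xy}s(x)s(y))$ times a product measure. Here the product is over the edges in $V_r$, and $\lambda_{xy}=\lambda$ in Model II. For $n>r$, the law of $s_{V_r}$ given $\mathcal G_n$ lies in $\mathcal P$. Hence so does its law given $\mathcal G$.

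An element of $\mathcal P$ is determined by its one-site means. Indeed, if $\pi,\pi'\in\mathcal P$ have the same means, they have the same support, and on it $\log(\pi/\pi')$ is affine in the spins. So $\sum(\pi-\pi')\log(\pi/\pi')=0$, which forces $\pi=\pi'$.

It follows that the law of $s_{V_r}$ given $\mathcal G$ is a function of $\sigma$. Thus $\mathbb P(E|\mathcal G_n)\to\mu(E|\sigma)$ almost surely, for each of the countably many cylinder events $E$ of the hidden layer. For almost every $\sigma$, the tail is therefore independent of all cylinder events under $\mu(\cdot|\sigma)$, and so it is trivial.
\end{proof}

\subsection{Community detection with unequal groups}

In the planted partition model, $N$ vertices receive independent spins of mean $\alpha\in(-1,1)$. The two communities thus have relative sizes close to $(1\pm\alpha)/2$. Pairs of vertices are joined independently, with probability $c_{\rm in}/N$ if their spins agree and $c_{\rm out}/N$ otherwise. Write $c_{\rm in}=d(1+\lambda)$ and $c_{\rm out}=d(1-\lambda)$. We observe the graph $G$ and, at each vertex, the output $\sigma(x)$ of a fixed channel with coefficient $\rho$. The case $\rho=1$ means that there is no side information.

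Let $\hat m_n(x)$ be the function $m_n$ of Model III, evaluated on the observed ball of radius $n$ about $x$. Set $\hat m_n(x)=0$ if this ball is not a tree. It is computed by $n$ rounds of BP.

\begin{thm}\label{t5}
Suppose that $\alpha\ne0$ or $\rho<1$, and let $\varepsilon=1-\rho\sqrt{1-\alpha^2}$. For all $c_{\rm in},c_{\rm out}\ge0$, not both zero, and all $n\geq 1$,
$$\limsup_{N\to\infty}\E\bigl(\E[s(x)|G,\sigma]-\hat m_n(x)\bigr)^2\le b_n:=\frac5\varepsilon\Bigl(1-\frac\varepsilon{400}\Bigr)^n.$$
The expected fraction of vertices misclassified by the sign of $\hat m_n$ exceeds the minimum over all estimators by at most $\sqrt{b_n}+o(1)$.
\end{thm}
\begin{proof}
We use the usual comparison with an oracle (see \cite{MNS}, \cite{MX2}). For fixed $n$, the ball of radius $n$ about $x$, with its spins and emissions, converges in total variation to the first $n$ generations of Model III. This is the standard Poisson approximation of breadth-first search. Let $\hat m_n^*(x)$ be the function $m_n^*$ evaluated on this ball. Let $U$ be the ball of radius $n-1$, and let $\mathcal H$ be generated by $G$, $\sigma$ and the spins outside $U$.

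Given $\mathcal H$, the law of $s_U$ is proportional to a product of four factors, which come from the prior, the emissions, the edges and the non-edges. When the ball is a tree, the first three are the same as in Model III. The fourth is $\prod\bigl(1-d(1+\lambda s(y)s(z))/N\bigr)$, taken over the non-adjacent pairs that meet $U$. The size of the ball is tight, and $N^{-1}\sum_zs(z)\to\alpha$ in probability. So, uniformly in $s_U$, this factor equals
$$(1+o(1))\prod_{y\in U}e^{-d(1+\lambda\alpha s(y))},$$
where $o(1)$ tends to $0$ in probability. The product is exactly the factor contributed by the Poisson offspring laws in Model III.

Hence $\E[s(x)|\mathcal H]-\hat m_n^*(x)\to0$ in probability. Since $\hat m_n(x)$ is a function of $(G,\sigma)$, Jensen's inequality gives
$$\E\bigl(\E[s(x)|G,\sigma]-\hat m_n(x)\bigr)^2\le\E\bigl(\E[s(x)|\mathcal H]-\hat m_n(x)\bigr)^2\longrightarrow\Delta_n .$$
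Theorem \ref{t3} now gives the first assertion.

The optimal classifier is the sign of $M=\E[s(x)|G,\sigma]$. The excess error of the sign of $\hat m_n(x)$ is at most $\E\bigl[|M|\,\mathbf 1\{M\hat m_n(x)\le0\}\bigr]\le\E|M-\hat m_n(x)|$. This gives the second assertion.
\end{proof}

\begin{rk}
The two-community planted partition model therefore has no computationally hard phase once the symmetry is broken, however weakly, by the sizes or by side information. The radius needed for a given accuracy is bounded independently of $c_{\rm in}$ and $c_{\rm out}$. Our proof uses that both communities have the same internal edge probability. Without this assumption local algorithms can be suboptimal (see \cite{CLM}, \cite{Mo}).
\end{rk}

\section*{Data availability statement}
No data were used, and no proof relies on a computer calculation.

\end{document}
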